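# The Deterministic Newton-Oracle Complexity of Semidefinite Optimization at High Accuracy and with Parallel Solves

Claude

*Autonomous unpublished manuscript*

**Abstract** The full Nesterov–Todd step feasible interior-point method reduces the duality gap of a semidefinite optimization problem of order $r$ by a factor $\varepsilon$ with $O(\sqrt r\log(1/\varepsilon))$ Newton systems. We compare it with all deterministic algorithms that start on the central path and access the constraints only through Newton systems, with arbitrary positive definite scalings and right-hand sides, $p$ systems per round. For large $r$, for all $\varepsilon$ below an absolute constant, and for $p\le cr/\log^3 r$, we prove that the optimal worst-case number of rounds is $\Theta(\min\{\sqrt r\log(1/\varepsilon),\,r^2/p\})$. In this model and range, one of two strategies is therefore optimal up to a constant factor: take full Nesterov–Todd steps one at a time, or reconstruct all the constraints.

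## 1 Introduction

Semidefinite optimization (SDO) asks for the minimum of a linear function over the positive semidefinite matrices of order $r$ in an affine subspace. With real, complex or quaternion entries, it covers every irreducible symmetric cone of rank $r\ge4$. Interior-point methods (IPMs) solve it through a sequence of Newton systems [1–3].

The simplest primal-dual IPMs take full steps. They were analysed for linear optimization (LO) by Roos et al. [4], for SDO by de Klerk [5], and for symmetric cones by Gu et al. [6]. Wang et al. [7] enlarged the region of quadratic convergence of the full Nesterov–Todd (NT) step. All these analyses give $O(\sqrt r\log(1/\varepsilon))$ iterations, which is described in [6,7] as the best known bound. The algorithm of [7] needs nothing from the constraints except one Newton direction per iteration. It is natural to ask whether any other use of Newton directions does better.

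Several lower bounds are known for prescribed algorithms or neighbourhoods. Todd and Ye [8] obtained $\Omega(r^{1/3})$ for a class of long-step methods in LO. Deza et al. [9] and Mut and Terlaky [10] approached the exponent $1/2$ with redundant Klee–Minty cubes. Nesterov and Todd [11] showed that the primal-dual central path is nearly the best route for methods taking short steps in the barrier metric. Allamigeon et al. [12] ruled out strongly polynomial path following for every self-concordant barrier. On the other hand, a change of barrier does help when there are few constraints [13,14]. Bounds valid for all algorithms require an oracle model [15,16]. Recent examples, for the matrix–vector product oracle, are [17,18].

We take the Newton system itself as the oracle. A deterministic algorithm may submit $p$ systems per round, each with its own scaling, and may compute freely with the exact answers. Our main result, Theorem 3.2, states that the optimal number of rounds is

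$$\Theta\Big(\min\Big\{\sqrt r\log\frac1\varepsilon,\ \frac{r^2}{p}\Big\}\Big)\qquad\text{for } r\ge r_0,\quad 0<\varepsilon\le\varepsilon_0,\quad 1\le p\le \frac{c_0r}{\log^3r},$$

where $r_0,\varepsilon_0,c_0$ are absolute constants. The lower bound has two notable features. First, it continues past the rank $r$ and reaches the order of the dimension of the cone. Second, it survives a nearly linear number of simultaneous solves. Neither feature can be inherited from LO, since a diagonal instance is completely revealed in $\lceil r/p\rceil$ rounds.

The proof builds a resisting oracle in the sense of Nemirovsky and Yudin [15]. The oracle maximizes a variant of the primal-dual potential of Tanabe, Todd and Ye [19]. An extra term in this potential forces all old answers to have numerically low rank after NT scaling. The Borsuk–Ulam theorem then lets one perturbation, essentially of rank two, handle all the systems of a round. A reweighting step in Lemma 2.5 is modelled on ideas of Lewis [20] and Cohen et al. [21].

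Section 2 collects the standard tools and proves the matrix lemmas that we need. Section 3 defines the model, describes the resisting oracle and analyses it. Section 4 closes with some open questions.

## 2 Preliminaries

Let $\mathbb S^r$ be the space of real symmetric matrices of order $r$, with identity $e$ and inner product $\langle x,s\rangle=\operatorname{tr}(xs)$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. Its spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Euclidean norm of a vector is $|\cdot|$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $r$ is always sufficiently large.

We use the inequalities of Weyl and Horn [22]. The latter states that $\prod_{i\le j}\sigma_i(yy')\le\prod_{i\le j}\sigma_i(y)\sigma_i(y')$. We also need three groups of known results.

**Theorem 2.1** ([23] for (i); dual Sudakov and low $M^*$ estimates [24] for (ii), (iii)) *Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and let $\nu$ be a seminorm.*

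(i) *If $y_1,\dots,y_n\in\mathbb S^r$, then $\mathbb E\|\sum\gamma_ly_l\|\le(2\|\sum y_l^2\|\log 2r)^{1/2}$.*

(ii) *A Euclidean ball of radius $\varrho$ is covered by at most $\exp(C(\varrho\,\mathbb E\nu(\gamma)/t)^2)$ sets of $\nu$-diameter at most $t$.*

(iii) *If $\nu$ is a norm, there is a subspace of dimension at least $n/2$ in which every unit vector is the orthogonal projection of some $b$ with $\nu(b)\le C\,\mathbb E\nu(\gamma)/\sqrt n$.*

**Theorem 2.2** ([25]) *If $f$ is $L$-Lipschitz on $SO(r)$ for the Frobenius norm, then $\mathbb P(f\ge\mathbb Ef+t)\le\exp(-crt^2/L^2)$ under the Haar measure.*

**Theorem 2.3** ([26] for (i); bihomogeneous Bézout theorem [27] for (ii))

(i) *Let $X\subseteq\mathbb C^n$ be an irreducible variety of dimension $d$. Its $2d$-dimensional volume in a ball centred on $X$ is between $1$ and $\deg X$ times the volume of a ball of the same radius in $\mathbb C^d$.*

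(ii) *A system of $n$ equations on $\mathbb C^d\times\mathbb C^{n-d}$, each affine in either group of variables, has at most $\binom nd$ isolated solutions.*

We now fix the parameters

$$\beta:=10^{-4},\quad \tau:=\beta^3/12,\quad \Lambda:=\exp(48/\tau),\quad k:=\lceil\beta r\rceil,\quad \Gamma:=4+3\tau\log r .$$

For a real $r\times r$ matrix $y$, put

$$\Pi(y):=yy^T(e+yy^T)^{-1},\qquad N(y):=\operatorname{tr}\Pi(y),\qquad \phi(y):=\tfrac12\log\det(e+yy^T).$$

Both $N$ and $\phi$ are increasing functions of the singular values of $y$. The first lemma bounds the size of the image of a linear space under $\Pi$.

**Lemma 2.1** *Let $\mathcal Y$ be a space of real $r\times r$ matrices of dimension $d-1$, and let $0<\eta<1$. Every subset of $\Pi(\mathcal Y)$ has an $\eta\sqrt r$-net, in the Frobenius norm, with at most $\binom{4r^2}{d}(7/\eta)^{2d}$ elements.*

*Proof* The matrix $\hat y:=\begin{pmatrix}e&y\\-y^T&e\end{pmatrix}$ satisfies $\|\hat y^{-1}\|\le1$, and the upper left block of $\hat y^{-1}$ is $e-\Pi(y)$. Let $\mathcal A$ be the complex span of the matrices $\hat y$. It has dimension $d$. Let $X$ be the Zariski closure of the set of inverses of its invertible elements. Then $X$ is irreducible of dimension $d$.

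A generic affine subspace $\mathcal A'$ of codimension $d$ meets $X$ in $\deg X$ points, all invertible. These points correspond to the solutions of $YY'=I$ with $(Y,Y')\in\mathcal A\times\mathcal A'$. Theorem 2.3(ii) gives $\deg X\le\binom{4r^2}d$.

Suppose that the points $\Pi(y_i)$ are $\eta\sqrt r$-separated. The balls of radius $\eta\sqrt r/2$ around the points $\hat y_i^{-1}\in X$ are disjoint, and they lie in a ball of radius $3.5\sqrt r$ around any one of these points. Theorem 2.3(i) bounds their number as claimed. A maximal separated subset is a net. □

**Lemma 2.2** *Let $\dim\mathcal Y\le cr^2$ with $c$ small enough. Let $B$ be a uniformly random orthogonal projector of rank $k$, and let $M:=B+\Lambda^{-1}(e-B)$. With probability at least $0.9$, all $y\in\mathcal Y$ satisfy*

$$N(My)\ge\beta N(y)-\tau r,\qquad\text{and}\qquad \phi(My)\ge\phi(y)-2r\ \text{ if } N(y)\le\beta r/4. \tag{1}$$

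*Proof* Write $\Pi=\Pi(y)$ and $B'=e-B$. Since $B\preceq M^2\preceq e$,

$$N(My)\ge\operatorname{tr}\big(y^TM^2y\,(e+y^Ty)^{-1}\big)\ge\operatorname{tr}(B\Pi)=:f_1 .$$

A direct computation gives

$$2\phi(My)-2\phi(y)=\log\det\big(e-(1-\Lambda^{-2})B'\Pi B'\big)=:f_2 .$$

Clearly $\mathbb Ef_1\ge\beta N(y)$.

Suppose that $N(y)\le\beta r/4$. Let the $j\le k/2$ columns of $V$ be orthonormal eigenvectors of $\Pi$ for its eigenvalues above $1/2$. Then $\Pi\preceq(e+VV^T)/2$, so

$$f_2\ge-r\log2+\log\det(V^TBV).$$

The last determinant has the law of $\det(Z_1^TZ_1)/\det(Z^TZ)$, where $Z$ is an $r\times j$ Gaussian matrix and $Z_1$ consists of its first $k$ rows. Jensen's inequality gives $\log(n-2)\le\mathbb E\log\chi_n^2\le\log n$. Hence

$$\mathbb E\log\det(V^TBV)=\sum_{i=0}^{j-1}\big(\mathbb E\log\chi^2_{k-i}-\mathbb E\log\chi^2_{r-i}\big)\ge-\frac k2\log\frac{3r}k\ge-r,$$

and $\mathbb Ef_2\ge-2r$.

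Both $f_1$ and $f_2$ are $C\sqrt r$-Lipschitz in $B$ and in $\Pi$, because the matrix defining $f_2$ is at least $\Lambda^{-2}e$. By Theorem 2.2, for fixed $\Pi$ each falls $\tau r/3$ below its mean with probability at most $\exp(-c'r^2)$, where $c'>0$ is absolute. Apply Lemma 2.1, with a small absolute $\eta$, to $\Pi(\mathcal Y)$ and to its subset where $N\le\beta r/4$. For small $c$ the nets have at most $\exp(c'r^2/2)$ elements. A union bound and the Lipschitz property yield (1). □

The next function measures how far a subspace $\mathcal Z\subseteq\mathbb S^r$, scaled by $x\succ0$, is from containing only matrices of low rank:

$$J(y):=\frac{\tau}{8k}\sum_{i\le4k}\log\sigma_i(y)-\frac{\phi(y)}{2r},\qquad G_{\mathcal Z}(x):=\max\Big\{0,\ \Gamma+\sup_{z\in\mathcal Z}J(x^{1/2}zx^{1/2})\Big\}.$$

Here $J(y)=-\infty$ if $y$ has rank less than $4k$. With $\omega(H):=\operatorname{tr}H-\log\det(e+H)\ge0$, we also define a smoothed version,

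$$R_{\mathcal Z}(x):=\inf_{x'\succ0}\Big\{G_{\mathcal Z}(x')+\frac2r\,\omega\big(x'^{-1/2}xx'^{-1/2}-e\big)\Big\}.$$

The singular values of $x^{1/2}zx^{1/2}$ are the moduli of the eigenvalues of $xz$. Hence $G$ and $R$ are unchanged when $(x,\mathcal Z)$ is replaced by $(tT^{-1}xT^{-T},T^T\mathcal ZT)$, with $t>0$ and $T$ invertible.

**Lemma 2.3** *Write $G=G_{\mathcal Z}$ and $R=R_{\mathcal Z}$, and let $x,X\succ0$.*

(i) *$0\le G\le\Gamma$ and $|G(x^{1/2}Xx^{1/2})-G(x)|\le\|\log X\|_1/r$.*

(ii) *If $G(x)\le3$, then $\sigma_{4k}(y)\le r^{-6}\|y\|$ for all $y\in x^{1/2}\mathcal Zx^{1/2}$.*

(iii) *$\max\{0,G-1\}\le R\le G$.*

(iv) *$R$ is continuous, and there is $F\in\mathbb S^r$ with $\|F\|\le1$ and $\operatorname{tr}F=0$ such that*

$$rR\big(x^{1/2}(e+H)x^{1/2}\big)\le rR(x)+\langle F,H\rangle+2\omega(H)\qquad\text{for all }H\succ-e. \tag{2}$$

*Proof* (i) We have $\tau/(8k)\le1/(2r)$ and $\phi(y)\ge\sum_i\max\{0,\log\sigma_i(y)\}$, so $J\le0$. Replacing $x$ by $x^{1/2}Xx^{1/2}$ replaces the singular values of $y$ by those of $X^{1/2}yX^{1/2}$. The function $\frac12\log(1+\exp 2t)$ is convex, increasing and 1-Lipschitz. Horn's inequality, applied with $X$ and with $X^{-1}$, therefore shows that $\phi$ and $\sum_{i\le4k}\log\sigma_i$ each change by at most $\|\log X\|_1$.

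(ii) If $\|y\|=1$, then $\frac\tau2\log\sigma_{4k}(y)\le J(y)+\frac14\le-3\tau\log r$.

(iii) This follows from (i) and the inequality $|\log t|\le1+2(t-1-\log t)$.

(iv) The infimum is attained, at $x'$ say, because the second term is coercive. Put $X'=x'^{-1/2}xx'^{-1/2}$. Varying $x'$ along $x'^{1/2}\exp(tH)x'^{1/2}$ and using (i), we get $2|\langle X'-e,H\rangle|\le\|H\|_1$ for all $H$. Thus $\|X'-e\|\le1/2$. Varying $x'$ along its ray, on which $G$ is constant, gives $\operatorname{tr}X'=r$.

So $F:=2(x^{1/2}x'^{-1}x^{1/2}-e)$ has the stated norm and trace. Keeping $x'$ fixed in the infimum gives (2). Applying (2) at each of two nearby points gives continuity. □

Let $(B_1,B_2)$ be a uniformly random pair of mutually orthogonal projectors of rank $k$, and put

$$\bar X:=\Lambda B_1+(e-B_1-B_2)+\Lambda^{-1}B_2,\qquad\kappa:=r/\operatorname{tr}\bar X\in[\Lambda^{-1},1],\qquad X_0:=\kappa\bar X .$$

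Then $\mathbb EX_0=e$, and $\kappa^2X_0^{-1}$ has the same law as $X_0$. The next lemma shows that rescaling by $X_0$ lowers $G$, and that this rescaling can be imitated under many linear constraints.

**Lemma 2.4** *For every small enough $\eta>0$ there is $c(\eta)>0$ such that the following holds for large $r$. Let $x\succ0$, let $\mathcal Z_0\subseteq\mathcal Z\subseteq\mathbb S^r$, and let $\dim\mathcal Z\le c(\eta)r^2$. With probability at least $0.7$ there is $X$ such that*

$$\Lambda^{-2}e\preceq X\preceq\Lambda^2e,\qquad\|X-X_0\|_F\le\eta\sqrt r,$$

*and $x^+:=x^{1/2}Xx^{1/2}$ satisfies $x^+-x\perp\mathcal Z$ and $G_{\mathcal Z_0}(x^+)\le\max\{0,G_{\mathcal Z_0}(x)-3\}$.*

*Proof* By invariance we may take $x=e$.

We first estimate $G_{\mathcal Z_0}(X_0)$. Draw independent uniform projectors $B_1,B_3$ of rank $k$, and then draw $B_2$ uniformly among those orthogonal to both. The pair $(B_1,B_2)$ has the required law. With $M_i:=B_i+\Lambda^{-1}(e-B_i)$ we have $\bar X\succeq\Lambda M_1^2$ and $\bar X\succeq M_3^2$. With probability at least $0.8$, (1) holds for $M_1$ on $\mathcal Z_0$ and for $M_3$ on $(M_1\mathcal Z_0)^T$. Assume that it does.

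Let $z\in\mathcal Z_0$ have rank at least $4k$, and put $y'=\bar X^{1/2}z\bar X^{1/2}$ and $y=\sqrt\Lambda z$. Along the ray of $z$, the value $J(y')$ is largest when $N(y')=\tau r$, so we normalize $z$ in this way. The singular values of $y'$ dominate those of $M_1yM_3$. The first part of (1) now gives

$$N(M_1y)\le2\tau r/\beta,\qquad N(y)\le3\tau r/\beta^2=\beta r/4.$$

The second part, used twice, gives $\phi(y')\ge\phi(y)-4r$. By Horn's inequality,

$$\sum_{i\le4k}\log\sigma_i(y')\le\sum_{i\le4k}\log\sigma_i(y)-k\log\Lambda.$$

Therefore $J(y')\le J(y)-\frac\tau8\log\Lambda+2=J(y)-4$, and

$$G_{\mathcal Z_0}(X_0)\le\max\{0,G_{\mathcal Z_0}(e)-4\}. \tag{3}$$

Next we enforce the constraints. Let $\mathcal C:=\{X:\Lambda^{-2}e\preceq X\preceq\Lambda^2e\}$, which contains $X_0$, and let

$$f(z):=\min_{X\in\mathcal C}\big\{\tfrac12\|X-X_0\|_F^2+\langle z,X-e\rangle\big\}.$$

By the minimax theorem, $\sup_{\mathcal Z}f$ is half the squared distance from $X_0$ to $\mathcal C\cap(e+\mathcal Z^\perp)$. The choice $X=X_0$ shows that $\mathbb Ef(z)\le0$. The choice $X=e-\frac12\operatorname{sign}z$ shows that $f(z)\le0$ when $\|z\|_1\ge\Lambda^4r$.

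Moreover, $f$ is $\Lambda^2$-Lipschitz in $z$ for the trace norm, and $\Lambda^2\sqrt r$-Lipschitz in $X_0$ for the Frobenius norm. The ball $\|z\|_1\le\Lambda^4r$ of $\mathcal Z$ has a net of radius $\eta^2r/(4\Lambda^2)$ with at most $(1+8\Lambda^6/\eta^2)^{\dim\mathcal Z}$ points. For small $c(\eta)$, Theorem 2.2 and a union bound give $\sup_{\mathcal Z}f\le\eta^2r/2$ with probability at least $0.9$. This produces $X$.

Finally, $\|\log(X_0^{-1/2}XX_0^{-1/2})\|_1\le C\eta r\le r$. The claim follows from (3) and Lemma 2.3(i). □

The last two lemmas of this section construct the perturbation used in each round. Fix a subspace $S_0\subseteq\mathbb R^r$ with $\dim S_0\ge0.9r$. Let $\mathcal B_0$ be the set of $E\in\mathbb S^r$ with range in $S_0$, $\|E\|\le1$ and $\|E\|_F\le r^{1/4}$. Let

$$\mathcal B:=\mathcal B_0+\{E\in\mathbb S^r:\|E\|_F\le1/r\}.$$

Denote the support functions of $\mathcal B_0$ and $\mathcal B$ by $\|z\|_0$ and $\|z\|_*=\|z\|_0+\|z\|_F/r$. For a fixed $\vartheta\in(0,1)$, we consider subspaces $\mathcal Z_0\subseteq\mathcal Z\subseteq\mathbb S^r$ such that

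$$\sigma_{8k}(z)\le r^{-4}\|z\|_F\ \ (z\in\mathcal Z_0),\qquad\dim\mathcal Z-\dim\mathcal Z_0\le\frac{\alpha r}{10},\quad\text{where }\alpha:=\frac{\vartheta^2\sqrt r}{\log^2r}. \tag{4}$$

**Lemma 2.5** *Assume (4), with $r$ large in terms of $\vartheta$. There are a subspace $S\subseteq S_0$ with $\dim S\ge r/2$ and a strictly convex norm $\nu$ on $S$ such that*

$$|a^Tzb|\le\nu(a)\nu(b)\|z\|_*\quad(a,b\in S,\ z\in\mathcal Z),\qquad\mathbb E\,\nu(\gamma)^2\le C\vartheta\sqrt r.$$

*Here $\gamma$ is standard Gaussian in $S$, and $C$ does not depend on $\vartheta$.*

*Proof* *Step 1: reweighting.* For $D\succ0$ on $S_0$, put $y(z):=D^{1/2}z_{S_0}D^{1/2}$, where $z_{S_0}$ is the compression of $z$ to $S_0$. Consider the quadratic form

$$q(z):=\|y(z)\|_F^2+r^{-4}\|z\|_F^2\qquad(z\in\mathcal Z).$$

Choose $D$ to minimize $\frac12\log\det q+\alpha(\operatorname{tr}D-\log\det D)$, where $\det q$ is taken in a fixed basis of $\mathcal Z$. A minimizer exists, since the first term is bounded below and the second is coercive. Let $(z_l)$ be a $q$-orthonormal basis of $\mathcal Z$ that begins with a basis of $\mathcal Z_0$. Differentiation along $D^{1/2}(e+tH)D^{1/2}$ gives

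$$\Sigma:=\sum_ly(z_l)^2=\alpha(e-D)\quad\text{on }S_0. \tag{5}$$

In particular, $D\preceq e$ and $\|\Sigma\|\le\alpha$.

Let $\Sigma_0$ be the part of this sum that comes from $\mathcal Z_0$. Let $z$ be a standard Gaussian combination of the corresponding $z_l$, and let $y=y(z)$. Then $\mathbb E\|z\|_F^2\le r^6$, and Wick's formula gives $\mathbb E\operatorname{tr}y^4\le3\operatorname{tr}\Sigma_0^2\le3\alpha^2r$. Since $\sigma_i(y)\le\sigma_i(z)$, condition (4) implies

$$\operatorname{tr}\Sigma_0=\mathbb E\operatorname{tr}y^2\le\mathbb E\sqrt{8k\operatorname{tr}y^4}+r^{-7}\,\mathbb E\|z\|_F^2\le\alpha\sqrt{24kr}+\frac1r\le\frac{\alpha r}{10}.$$

Each remaining $z_l$ contributes at most $1$ to $\operatorname{tr}\Sigma$. Hence $\operatorname{tr}(e-D)\le r/5$ on $S_0$. The span $S$ of the eigenvectors of $D$ with eigenvalue at least $1/2$ therefore has dimension at least $0.9r-0.4r=r/2$.

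*Step 2: nets.* Let $\mathcal T:=\{z\in\mathcal Z:\|z\|_*\le1\}$. As $D^{1/2}\mathcal B_0D^{1/2}\subseteq\mathcal B_0$, we have $\|y(z)\|\le\|y(z)\|_0\le\|z\|_0$. For $z,z'\in\mathcal T$ and $y=y(z-z')$, we test $\|y\|_0\le2$ against multiples of $\operatorname{sign}y$ and of $y$. This gives

$$\|y\|_1\le2r^{1/4},\qquad q(z-z')\le2\|y\|+5r^{-1/2}. \tag{6}$$

Put $t_i=2^{-i}$, and let $n$ be the first index with $t_n\le\vartheta r^{-1/2}$. We build finite sets $\mathcal N_i\subseteq\mathcal T$ that are $t_i$-nets for the seminorm $\|y(\cdot)\|$, starting with $\mathcal N_0=\{0\}$.

Let $1\le i\le n$ and $z'\in\mathcal N_{i-1}$. By (6), the points of $\mathcal T$ within $t_{i-1}$ of $z'$ lie in a $q$-ball of squared radius $14t_i/\vartheta$. By (5) and Theorem 2.1(i),(ii), this set of points contains a $t_i$-net of size at most $\exp(C\alpha\log r/(\vartheta t_i))$. We put this net into $\mathcal N_i$ and call $z'$ the parent of its points. Summing a geometric series gives

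$$\log\#\mathcal N_i\le C\alpha\log r/(\vartheta t_i).$$

*Step 3: the norm.* Let $\mathcal M_i$ consist of the matrices $y(z-z')$, where $z\in\mathcal N_i$ and $z'$ is its parent. For $a\in S$ put $\tilde a=D^{-1/2}a$ and

$$\nu(a)^2:=t_n|\tilde a|^2+\sum_{i=1}^n\max_{y\in\mathcal M_i}\tilde a^T(y^2)^{1/2}\tilde a .$$

This defines a strictly convex norm. For $z\in\mathcal T$, the matrix $y(z)$ is a sum of one element of each $\mathcal M_i$ and a remainder of spectral norm at most $t_n$. Since $a^Tzb=\tilde a^Ty(z)\tilde b$, the Cauchy–Schwarz inequality gives the first claim.

The covariance of $\tilde\gamma$ is at most $2e$. By Gaussian concentration and a union bound, the $i$-th maximum at $a=\gamma$ has mean at most

$$C\big(\max_{\mathcal M_i}\|y\|_1+t_{i-1}\log(2\,\#\mathcal M_i)\big).$$

With (6) and $n\le C\log r$, we obtain

$$\mathbb E\nu(\gamma)^2\le2\vartheta\sqrt r+C\log r\,\big(r^{1/4}+\alpha\log r/\vartheta\big)\le C\vartheta\sqrt r.\qquad\square$$

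**Lemma 2.6** *There is an absolute constant $\vartheta$ with the following property. Assume (4), and let $Q_1,\dots,Q_p$ be linear maps on $\mathbb S^r$, with $p\le r/5$. Then there are orthogonal vectors $a,b\in S_0$ with $|a|^2=|b|^2=\sqrt r$, and matrices $d,f\in\mathcal Z^\perp$, such that*

$$d-(ab^T+ba^T)\in\tfrac1{20}\mathcal B,\qquad f-(aa^T+bb^T)\in\tfrac1{20}\mathcal B,\qquad\langle f,Q_ld\rangle=0\quad(1\le l\le p).$$

*Proof* Apply Theorem 2.1(iii) to the norm of Lemma 2.5. Inside the resulting subspace, take the unit sphere $\Omega$ of a subspace of dimension $p+2$. Each $\zeta\in\Omega$ has a unique preimage of least $\nu$-norm under the projection. By strict convexity this preimage is continuous in $\zeta$. It is also odd in $\zeta$, and it has length at least $1$. Rescaling it, we obtain an odd continuous map $b(\zeta)$ with

$$|b(\zeta)|^2=\sqrt r,\qquad\nu(b(\zeta))^2\le C\vartheta.$$

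Let $a$ be one fixed value of this map.

If $Y$ is $ab^T+ba^T$ or $aa^T+bb^T$, Lemma 2.5 gives $|\langle z,Y\rangle|\le C\vartheta\|z\|_*$ on $\mathcal Z$. By the Hahn–Banach theorem, $Y+\mathcal Z^\perp$ meets $C\vartheta\mathcal B$.

Let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$. The norm $\|\cdot\|_{\mathcal B}+r^{-1/4}\|\cdot\|_F$ is strictly convex and at most $3\|\cdot\|_{\mathcal B}$. Let $E(Y)$ be its minimizer over $Y+\mathcal Z^\perp$. Then $E$ is an odd continuous map, and $E(Y)\in\frac1{20}\mathcal B$ for our two choices of $Y$ if $\vartheta$ is small.

Define $d(\zeta)$ and $f(\zeta)$ as $Y-E(Y)$ for these two choices. Then $d$ is odd and $f$ is even. Consequently,

$$\zeta\mapsto\big(a^Tb,\ \langle f,Q_1d\rangle,\dots,\langle f,Q_pd\rangle\big)$$

is an odd continuous map from a $(p+1)$-dimensional sphere to $\mathbb R^{p+1}$. It has a zero by the Borsuk–Ulam theorem. □

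## 3 Newton-Oracle Complexity of Semidefinite Optimization

This section defines the class of algorithms, constructs a resisting oracle for it, and derives the matching bounds.

### 3.1 The SDO Problems

Let $\mathcal V$ be the space of real, complex or quaternion Hermitian matrices of order $r$, and let $\mathcal K$ be its positive semidefinite cone. Thus $\mathbb S^r\subseteq\mathcal V$ and $\dim\mathcal V\le2r^2$. We study the pair

$$\text{(P)}\quad\min\{\langle e,x\rangle:Ax=Ae,\ x\in\mathcal K\},\qquad\text{(D)}\quad\max\{(Ae)^Ty:A^Ty+s=e,\ s\in\mathcal K\}.$$

The point $x=s=e$ is on the central path and has duality gap $r$. NT scaling brings every problem with a known central point to this form. The instance is determined by the subspace $\mathcal L:=\ker A$.

An *$\varepsilon$-solution* is a point $\bar x\in\mathcal K$ that lies within Frobenius distance $\varepsilon$ of $e+\mathcal L$ and whose objective value exceeds the optimum of (P) by at most $\varepsilon r$. Every feasible pair with duality gap at most $\varepsilon r$ provides one.

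A *query* consists of $h\in\mathcal V$ and a linear map $\mathcal H$ on $\mathcal V$, not necessarily self-adjoint, with $\langle z,\mathcal Hz\rangle>0$ for $z\ne0$. The *answer* is the unique solution of

$$\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\qquad\Delta x+\mathcal H\Delta s=h. \tag{7}$$

A *$p$-parallel algorithm* submits at most $p$ queries in each round. Its queries and its output are arbitrary deterministic functions of the answers from earlier rounds. It has no other access to $\mathcal L$. Let $\operatorname{Comp}(r,p,\varepsilon)$ be the least number of rounds in which such an algorithm finds an $\varepsilon$-solution for every $\mathcal L$.

The NT direction corresponds to $\mathcal Hz=wzw$ and $h=\mu s^{-1}-x$, where $w$ is the NT scaling point. Other positive definite scalings, kernel function directions and corrector steps only change $\mathcal H$ and $h$. An infeasible Newton step reduces to (7) by a shift of the unknowns, because the feasible pair $(e,e)$ is known. The model places no restriction on step sizes or neighbourhoods.

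### 3.2 A Brief Outline of the Resisting Oracle

The oracle keeps two orthogonal subspaces $\mathcal U,\mathcal W\subseteq\mathbb S^r$. The first contains every $\Delta x$ returned so far. The second contains the orthogonal projection onto $\mathbb S^r$ of every $\Delta s$ returned so far. The answers are then correct for every $\mathcal L$ with $\mathcal U\subseteq\mathcal L\subseteq\mathbb S^r\cap\mathcal W^\perp$.

A *virtual pair* consists of positive definite $x,s\in\mathbb S^r$ with

$$x-e\perp\mathcal W,\qquad s-e\perp\mathcal U,\qquad m:=\langle x-e,s-e\rangle-\langle x,s\rangle>0. \tag{8}$$

We call $m=r-\operatorname{tr}x-\operatorname{tr}s$ the *margin*. Each of $x$ and $s$ is feasible for some instance that agrees with the answers. A positive margin shows that these instances have different optimal values.

Let $\lambda\in(0,1/10]$ be an absolute constant, to be fixed in Lemma 3.3. Let $\mathcal U_0\subseteq\mathcal U$ and $\mathcal W_0\subseteq\mathcal W$ be earlier copies of the two subspaces. With $g:=\langle x,s\rangle$, define

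$$\Psi(x,s):=\frac1r\log\det(xs)-\log\frac gr-\frac mg+\lambda^2\log\frac{m^2}{rg}-\lambda R_{\mathcal W_0}(x)-\lambda R_{\mathcal U_0}(s).$$

The first two terms have a nonpositive sum, by the arithmetic–geometric mean inequality. Also $\lambda^2\log t\le t$ for all $t>0$. Hence

$$\Psi(x,s)\le\lambda^2\log(m/r). \tag{9}$$

On a superlevel set of $\Psi$, the quantities $m$, $g$ and $\det(xs)$ are bounded away from zero, while the traces of $x$ and $s$ are at most $r$. So $\Psi$ attains its maximum $\Psi^*$ whenever a virtual pair exists.

With $K_0:=\lceil\sqrt r\log r\rceil$, the oracle works as follows.

> **begin**
>
> set $\mathcal U,\mathcal W,\mathcal U_0,\mathcal W_0$ to $\{0\}$;
>
> **for** each round **do**
>
> > choose a virtual pair that maximizes $\Psi$;
> >
> > read the queries and construct $u\perp\mathcal W$ as in Theorem 3.1;
> >
> > set $\mathcal U:=\mathcal U+\mathbb Ru$ and answer as if $\mathcal L=\mathcal U$;
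> >
> > add the projections of the returned $\Delta s$ to $\mathcal W$;
> >
> > after every $K_0$-th round, set $\mathcal U_0:=\mathcal U$ and $\mathcal W_0:=\mathcal W$.
>
> **end**

These updates preserve $\mathcal U\perp\mathcal W$.

### 3.3 Analysis of the Resisting Oracle

We begin by relating the margin to the accuracy of the output.

**Lemma 3.1** *Suppose that an algorithm that is correct for every $\mathcal L$ outputs $\bar x$, and that the oracle then answers the extra query $\mathcal H=\mathrm{id}$, $h=\bar x-e$. Every virtual pair for the resulting $\mathcal U,\mathcal W$ has $m\le3\varepsilon r$.*

*Proof* The instance $\mathcal L=\mathcal U+\mathbb R(x-e)$ agrees with all the answers, and $x$ is feasible for it. Hence $\operatorname{tr}\bar x\le\operatorname{tr}x+\varepsilon r$. The last answer gives $\bar x-e=\Delta x+\Delta s$, with $\Delta x\in\mathcal U$ and $\|\Delta s\|_F\le\varepsilon$. Since $\langle\bar x,s\rangle\ge0$ and $\|s-e\|_F\le2r$,

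$$r-\operatorname{tr}\bar x-\operatorname{tr}s\le\langle\bar x-e,s-e\rangle=\langle\Delta s,s-e\rangle\le2\varepsilon r .$$

Adding the two inequalities gives the claim. □

For the next three results, fix a maximizer $(x,s)$ of $\Psi$. Let $w$ be its NT scaling point and let $\mu=g/r$. We apply $u\mapsto w^{-1/2}uw^{-1/2}/\sqrt\mu$ to the primal objects and $z\mapsto w^{1/2}zw^{1/2}/\sqrt\mu$ to the dual ones, keeping the names of the subspaces. The maximizer becomes $(v,v)$, with $\|v\|_F^2=r$.

Let $e_P$ and $e_D$ be the primal and dual images of $e$. They take its place in (8), so the scaled margin is the affine function

$$m=\langle e_P,e_D\rangle-\langle x,e_D\rangle-\langle e_P,s\rangle .$$

The relation $\mathcal U\perp\mathcal W$ is preserved, and $\Psi$ keeps its form up to an additive constant.

The maximizer turns out to be well centred on average. We express this through the proximity measure $\delta(v):=\frac12\|v^{-1}-v\|_F$ used in [6,7].

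**Lemma 3.2** *The scaled maximizer satisfies $\delta(v)^2+m\le3\lambda^2r$.*

*Proof* Put $t=m/r$. Let $F_1,F_2$ be given by Lemma 2.3(iv) for $R_{\mathcal W_0}$ and $R_{\mathcal U_0}$ at $v$, and let $E_i:=\lambda v^{-1/2}F_iv^{-1/2}$. Replacing the two $R$-terms by their bounds (2) gives a smooth minorant of $\Psi$ that is also maximal at $(v,v)$. Its optimality conditions are

$$z:=v^{-1}-\xi_1v-\xi_2e_D-E_1\in\mathcal W,\qquad u:=v^{-1}-\xi_1v-\xi_2e_P-E_2\in\mathcal U,$$

where $\xi_1=1+\lambda^2-t$ and $\xi_2=(2\lambda^2-t)/t$. We have $z\perp u$, $z\perp v-e_P$ and $u\perp v-e_D$. Therefore

$$\big\langle z-\xi_2(v-e_D),\ u-\xi_2(v-e_P)\big\rangle=\xi_2^2(1+t)r .$$

Put $q=v^{-1}-v$. The matrix $v$ is orthogonal to $q$, $E_1$ and $E_2$. So the left side equals $\langle q-E_1,q-E_2\rangle+(1-\xi_1-\xi_2)^2r$. Substituting $\xi_1$ and $\xi_2$ gives

$$\langle q-E_1,q-E_2\rangle=\big(2\lambda^2-t-(t-\lambda^2)^2\big)r\le2\lambda^2r-m .$$

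On the other hand, $\|E_i\|_F^2\le\lambda^2\|v^{-1}\|_F^2=\lambda^2(r+\|q\|_F^2)$. Hence

$$\langle q-E_1,q-E_2\rangle\ge\tfrac12\big(\|q\|_F^2-\|E_1\|_F^2-\|E_2\|_F^2\big)\ge\tfrac14\|q\|_F^2-\lambda^2r .$$

Comparing the two bounds proves the lemma. □

Let $S_0$ be the span of the eigenvectors of $v$ with eigenvalue at least $1/2$. Lemma 3.2 implies

$$\dim S_0\ge0.9r,\qquad\|v\|\le\sqrt r,\qquad\|v^{-1}\|\le\sqrt{2r},\qquad\|v-e\|_F\le4\lambda\sqrt r. \tag{10}$$

The following lemma is what allows the lower bound to continue until the number of answers has order $r^2$.

**Lemma 3.3** *There are absolute constants $\lambda,c_1>0$ such that, if $\dim\mathcal U+\dim\mathcal W\le c_1r^2$, then in the scaled space*

$$\sigma_{8k}(z)\le r^{-4}\|z\|_F\qquad\text{for all }z\in\mathcal U_0+\mathcal W_0 .$$

*Proof* We apply Lemma 2.4 twice at $v$, with $\eta=\lambda^2$. The first application uses $X_0$ and $\mathcal W_0\subseteq\mathcal W+\mathbb Re_D$. The second uses $\kappa^2X_0^{-1}$ and $\mathcal U_0\subseteq\mathcal U+\mathbb Re_P$. For some $X_0$ both succeed, and they give matrices $X$ and $Y$. Then

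$$x^+=v^{1/2}Xv^{1/2},\qquad s^+=v^{1/2}Yv^{1/2}$$

form a virtual pair with unchanged margin.

In the following estimates the implied constants do not depend on $\lambda$. We have

$$\|XY-\kappa^2e\|_F=O(\lambda^2\sqrt r),\qquad\tfrac1r\log\det(XY)=\log\kappa^2+O(\lambda^2).$$

With $H=v-e$, (10) gives

$$\langle x^+,s^+\rangle-\kappa^2r=\operatorname{tr}\big((XY-\kappa^2e)(e+2H)\big)+\operatorname{tr}(XHYH)-\kappa^2\|H\|_F^2=O(\lambda^2r).$$

Also $m\le3\lambda^2r$. Thus, for small $\lambda$, the sum of the first four terms of $\Psi$ changes by $O(\lambda^2)$.

Suppose that $G_{\mathcal W_0}(v)>3$ or $G_{\mathcal U_0}(v)>3$. By Lemmas 2.3(iii) and 2.4, one of the two functions $R$ decreases by at least $2$, and the other increases by at most $1$. So $\Psi$ increases by at least $\lambda-O(\lambda^2)$. We fix $\lambda$ so small that this is positive, which contradicts maximality. The constant $c_1$ is then supplied by Lemma 2.4.

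Both values of $G$ are therefore at most $3$. By Lemma 2.3(ii) and (10), we have $\sigma_{4k}(z)\le2r^{-5}\|z\|_F$ on each of $\mathcal U_0$ and $\mathcal W_0$. Since these subspaces are orthogonal, Weyl's inequality gives the claim for their sum. □

Let $c_0:=\vartheta^2/100$, with $\vartheta$ from Lemma 2.6. We can now bound the effect of one round.

**Theorem 3.1** *Let $p\le c_0r/\log^3r$, and suppose that $\dim\mathcal U+\dim\mathcal W\le c_1r^2$ at the start of a round. For any $p$ queries there is $u\in\mathbb S^r$, orthogonal to $\mathcal W$, with the following property. After the answers are given, and before any update of $\mathcal U_0$ and $\mathcal W_0$, a virtual pair exists and $\Psi^*$ has decreased by at most $C/\sqrt r$.*

*Proof* *The answers.* Let $T_lh$ be the component $\Delta s$ of the solution of (7) for $\mathcal L=\mathcal U$ and $\mathcal H=\mathcal H_l$. The map $T_l$ is linear. If $\mathcal U$ is enlarged by $u$, then moving the multiple of $u$ in $\Delta x$ to the right side shows that

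$$\Delta s_l=T_l(h_l-t_lu)\quad\text{for some scalar }t_l .$$

In the scaled space we shall take $u=v-e_P+d$. The $l$-th matrix added to $\mathcal W$ then lies in

$$\operatorname{span}\{z_l,\ z_l',\ Q_ld\}, \tag{11}$$

where the matrices $z_l,z_l'\in\mathbb S^r$ and the linear map $Q_l$ do not depend on $d$.

*The choice of $d$.* Let $\mathcal Z_0=\mathcal U_0+\mathcal W_0$. Let $\mathcal Z$ be spanned by $\mathcal U$, $\mathcal W$, all $z_l$ and $z_l'$, and the six matrices $v,v^{-1},e_P,e_D,E_1,E_2$. Here $E_1,E_2$ are as in Lemma 3.2. Then

$$\dim\mathcal Z-\dim\mathcal Z_0\le(p+1)K_0+2p+6\le10p\sqrt r\log r\le\alpha r/10 .$$

Together with Lemma 3.3, this verifies (4). Take $a,b,d,f$ from Lemma 2.6. Since $d\perp\mathcal W$, we have $u\perp\mathcal W$. Moreover,

$$f\pm d=(a\pm b)(a\pm b)^T+E_\pm,\qquad E_\pm\in\tfrac1{10}\mathcal B .$$

Elements of $\mathcal B$ have spectral norm at most $2$ and Frobenius norm at most $2r^{1/4}$. Since $a\perp b$ and $|a|^2=|b|^2=\sqrt r$, it follows that

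$$\langle d,f-d\rangle=-2r+O(\sqrt r),\qquad\langle f+d,f-d\rangle=O(\sqrt r). \tag{12}$$

*The new pair.* Define

$$x^+:=v+f+d,\qquad s^+:=v+\xi(f-d),\qquad\xi:=-\frac{r+m}{\langle d,f-d\rangle}.$$

By (12) and Lemma 3.2, $0<\xi<1$.

We have $x^+-e_P=u+f$. The matrix $u$ is orthogonal to the new $\mathcal W$ because it belongs to the new $\mathcal U$. The matrix $f$ is orthogonal to the new $\mathcal W$ by (11), since $f\perp\mathcal Z$ and $f\perp Q_ld$. Next, $s^+-e_D$ is orthogonal to the old $\mathcal U$, and

$$\langle u,s^+-e_D\rangle=r+m+\xi\langle d,f-d\rangle=0 .$$

The margin is unchanged, because $d$ and $f$ are orthogonal to $e_P$ and $e_D$.

*Positivity and the potential.* Put $H_\pm=v^{-1/2}(f\pm d)v^{-1/2}$ and $\hat E_\pm=v^{-1/2}E_\pm v^{-1/2}$. By (10) and the definition of $S_0$,

$$H_\pm\succeq\hat E_\pm,\qquad\|\hat E_\pm\|\le\tfrac12,\qquad\|\hat E_\pm\|_F\le r^{1/4}.$$

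Hence $x^+,s^+\succ0$, and $(x^+,s^+)$ is a virtual pair.

Since $v^{-1}\in\mathcal Z$, we have $\operatorname{tr}H_\pm=0$. So $\operatorname{tr}\hat E_\pm=-(a\pm b)^Tv^{-1}(a\pm b)\ge-4\sqrt r$, and

$$-\omega(H_\pm)=\log\det(e+H_\pm)\ge\operatorname{tr}\hat E_\pm-\|\hat E_\pm\|_F^2\ge-5\sqrt r .$$

By concavity the same bound holds for $\xi H_-$. The first term of $\Psi$ thus decreases by at most $10/\sqrt r$.

Since $E_1,E_2\in\mathcal Z$, the linear terms in (2) vanish, and each $R$ increases by at most $10/\sqrt r$. Finally, (12) gives $\langle x^+,s^+\rangle=r+O(\sqrt r)$. As $m\le r$, the remaining terms change by $O(1/\sqrt r)$. □

The main result follows by summing over the rounds.

**Theorem 3.2** *There are absolute constants $r_0,\varepsilon_0,c_0,c,C>0$ such that, whenever $r\ge r_0$, $0<\varepsilon\le\varepsilon_0$ and $1\le p\le c_0r/\log^3r$, the deterministic complexity defined in Sect. 3.1 satisfies*

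$$c\min\Big\{\sqrt r\log\frac1\varepsilon,\frac{r^2}p\Big\}\le\operatorname{Comp}(r,p,\varepsilon)\le C\min\Big\{\sqrt r\log\frac1\varepsilon,\frac{r^2}p\Big\}.$$

*Proof* Started at $(e,e)$, the full NT-step method reaches duality gap $\varepsilon r$ with $O(\sqrt r\log(1/\varepsilon))$ queries [6,7]. Alternatively, taking $\mathcal H=\mathrm{id}$ and letting $h$ run through a basis of $\mathcal V$ determines $\mathcal L$ in at most $\lceil2r^2/p\rceil$ rounds. This proves the upper bound.

For the lower bound, consider a correct algorithm that uses at most $K$ rounds. If $(p+1)(K+1)>c_1r^2$, then $K\ge cr^2/p$. Otherwise, run the algorithm against the resisting oracle and append the query of Lemma 3.1. Theorem 3.1 applies to each of these at most $K+1$ rounds.

Initially $\Psi^*\ge\Psi(e/4,e/4)\ge-8$. By Lemma 2.3, an update of $\mathcal U_0$ and $\mathcal W_0$ lowers $\Psi^*$ by at most $2\lambda\Gamma\le C\log r$. Such an update occurs once in $K_0\ge\sqrt r\log r$ rounds. At the end, therefore,

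$$\Psi^*\ge-8-C(K+1)/\sqrt r.$$

By (9) and Lemma 3.1, we also have $\Psi^*\le\lambda^2\log(3\varepsilon)$. For a small enough $\varepsilon_0$, these inequalities give $K\ge c\sqrt r\log(1/\varepsilon)$. □

**Corollary 3.1** *Let $r\ge r_0$ and $0<\varepsilon\le\varepsilon_0$. Among the deterministic algorithms of Sect. 3.1, the full NT-step feasible IPM uses the optimal number of rounds, up to an absolute constant factor, in each of the following cases:*

(i) *$p=1$ and $\log(1/\varepsilon)\le r^{3/2}$;*

(ii) *$p\le c_0r/\log^3r$ and $\log(1/\varepsilon)\le\sqrt r$.*

*If $p=1$ and $\log(1/\varepsilon)\ge r^{3/2}$, every such algorithm needs $\Omega(r^2)$ Newton systems in the worst case.*

## 4 Conclusions

We have determined, up to absolute constants, how many rounds of Newton systems a deterministic algorithm needs for SDO from a central starting point. The result holds for large $r$, for all sufficiently small $\varepsilon$, and for up to $c_0r/\log^3r$ systems per round. Within this model, no choice of scaling, neighbourhood or step size improves the order of the bound in [6,7] before the number of solves reaches the order of the dimension. The constants in the proof are far too large to describe problems of practical size.

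The argument does not cover randomized algorithms, or algorithms that use the entries of $A$ directly. It would be interesting to find the corresponding complexity for randomized algorithms, for larger numbers of systems per round, and for products of second-order cones at arbitrary accuracy.
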